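\documentclass[11pt, a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bsig}{\boldsymbol{\sigma}}

\title{Universal Approximation Properties for an ODENet and a ResNet with Constant Parameters and Linear Hidden Dynamics:\\ Minimal Width and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks in which the hidden state follows a linear system with constant coefficients, and a few neurons read this state and accumulate their outputs. No activation is ever fed into another one, and the number of parameters is fixed. We prove that these networks nevertheless approximate every continuous function from a compact subset of $\R^n$ to $\R^m$, for ReLU, $\tanh$ and every other non-affine activation function whose derivative has bounded variation. For scalar output, two ReLU neurons or a single $\tanh$ neuron suffice in every dimension. For ReLU and $n\ge3$, the minimal width is exactly $n+m+2$ for the ODENet and exactly $n+m+1$ for the ResNet. We also determine the cost in depth. For the ReLU ResNet of width $2n+5$, the logarithm of the depth needed to approximate scalar Lipschitz functions within $\eta$ is of order $\eta^{-n}$, up to a factor $\log(1/\eta)$.
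\end{abstract}

\section{Introduction}\label{sec1}

A residual network (ResNet) \cite{he} updates its state by adding an increment in each layer. An ODENet \cite{chen} replaces the layer index by a continuous time. Let $n$ and $m$ be the dimensions of the input and the output. Aizawa, Kimura and Matsui \cite{akm} introduced a particularly simple ODENet, which they call of $(\alpha,\beta,\gamma)$-type:
\begin{equation}\label{eq:akm}
x'(t)=\beta(t)x(t)+\gamma(t),\qquad y'(t)=\alpha(t)\odot\bsig(Ax(t)),\qquad x(0)=\xi\in\R^n,\quad y(0)=0\in\R^m.
\end{equation}
Here $\odot$ is the element-wise product, and $\bsig$ applies the activation function $\sigma$ to each component. The hidden state $x$ evolves linearly, and $y$ only accumulates. They proved that, for $m\le n$, the maps $\xi\mapsto y(T)$ have the universal approximation property (UAP), and that the same holds for the corresponding ResNet.

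Their proof starts from a wide network with one hidden layer \cite{cybenko,leshno} and steers $x(t)$ through its neurons one after another. The width is fixed, but the wide network is still stored in the functions $\alpha(t),\beta(t),\gamma(t)$. Other results for narrow networks, such as \cite{kidger,kmm,lin,zzy}, also use new parameters in each layer. They leave open whether the approximation power comes from the depth or from the parameters that come with it. For \eqref{eq:akm} this is a concrete question.
\begin{center}
\emph{Does the UAP survive when $\alpha$, $\beta$ and $\gamma$ are constants?}
\end{center}
A negative answer would seem natural. The trajectory $x(t)$ is then given by a matrix exponential, and the network becomes a network with one hidden layer whose weights run along a few orbits of one linear flow.

Earlier results with constant parameters are of three kinds. In the first, the vector field is autonomous but the number of neurons grows with the accuracy or with the data \cite{ahz,demarinis,llz,zgua}. In the second, a feedforward network of fixed size is universal because it uses specially chosen activation functions \cite{maiorov,syz,yar21}. The third kind is the closest to this paper: a fixed-size ReLU block is iterated. Zhang, Lu and Zhao \cite{zlz} showed that $O(\eta^{-n})$ iterations approximate Lipschitz functions within $\eta$, and they discussed the consequence for time-independent dynamics. Abadie, Hutter and B\"olcskei \cite{ahb} approximate continuous functions on an interval by recurrent networks that simulate a Turing machine. See \cite{tian} for rates and statistical consequences of looping. In these networks the output of an activation is fed back into activations, so the network can carry out a computation. System \eqref{eq:akm} has no such feedback.

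\begin{table}[ht]
\centering\small
\caption{Universal approximation in the supremum norm with the ReLU function}\label{tab}
\medskip
\begin{tabular}{l|l|l|l|l}
Reference & Parameters & Feedback & Neurons per layer & State dimension\\ \hline
\cite{akm}, $m\le n$ & vary with depth & no & $m$ & $n+m$\\
\cite{zlz}, $m=1$ & constant & yes & $4^{n+5}n$ & $3^n(5n+4)-1$\\
Theorem \ref{thm:ode} (ODENet), $n\ge3$ & constant & no & $m+1$, minimal & $n+m+2$, minimal\\
Theorem \ref{thm:res} (ResNet), $n\ge2$ & constant & no & $m+1$, minimal & $n+m+1$, minimal\\ \hline
\end{tabular}
\end{table}

In this paper, we answer the question for networks with the usual biases and linear input and output layers. For $n\ge2$, an ODENet with constant parameters and $x(t)\in\R^n$ never has the UAP, whatever the continuous activation function and the fixed number of neurons. For $n\ge3$, one more hidden coordinate and one more neuron restore it. The ResNet does not even need the additional coordinate. Thus neither depth-dependent parameters nor nonlinear feedback is necessary for the UAP, and the number of neurons need not depend on $n$. Table \ref{tab} compares the results. Minimality there refers to the architecture of this paper.

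The mechanism is as follows. We let $x(t)$ follow a large spiral, so that the argument of $\sigma$ sweeps quickly through zero at many times $t_j$. The sum over $L$ layers then differs from the corresponding integral by one periodic ridge function of $\xi$ for each $t_j$, with phase $Lt_j$ modulo $1$. The $t_j$ are rationally independent, so the single integer $L$ sets all these phases at will. Neurons that sample the spiral at staggered times share the same integral, which cancels in their difference. In continuous time there is no sampling grid, and the additional coordinate is used to build a clock that replaces it. Storing many numbers in one by Kronecker's theorem is an idea from \cite{syz,yar21}, where the periodicity comes from the activation function. Here it comes from the layers themselves.

Section \ref{sec2} states and proves the UAP and the lower bounds on the width. Section \ref{sec3} shows that giving up feedback costs one exponential in depth. Section \ref{sec4} concludes the paper.

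\section{Universal Approximation Theorem for ODENet and ResNet with Constant Parameters}\label{sec2}

\subsection{Definition of an admissible activation function}

Throughout, $D\subset\R^n$ is compact, $|\cdot|$ is the Euclidean norm, and $\ii=\sqrt{-1}$. The letter $K$ denotes positive constants that may change from line to line.

\begin{definition}[Admissible activation function]
A continuous function $\sigma:\R\to\R$ is \emph{admissible} if its distributional derivative $\mu:=\sigma''$ is a nonzero finite signed measure. It is \emph{saturating} if, in addition, $|\sigma'(s)|\le K/(1+s^2)$ almost everywhere.
\end{definition}

The ReLU, leaky ReLU, softplus, ELU, GELU and SiLU functions are admissible. The sigmoid, $\tanh$, $\arctan$ and Gaussian functions are saturating. An admissible function is Lipschitz continuous and satisfies
\begin{equation}\label{eq:rep}
\sigma(z)=\sigma(0)+\sigma'(-\infty)z+\int_\R\big((z-s)_+-(-s)_+\big)\,\mu(ds).
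\end{equation}
We write $\hat\mu(\zeta):=\int e^{\ii\zeta s}\mu(ds)$.

\subsection{Main Theorem for ODENet}

\begin{definition}[ODENet with constant parameters]
Let $d,r\in\N$ and $T>0$. We consider
\begin{equation}\label{eq:ode}
\left\{\begin{aligned}
x'(t)&=\beta x(t)+\gamma, & t\in(0,T],\\
y'(t)&=\alpha\odot\bsig(Ax(t)+b), & t\in(0,T],\\
x(0)&=Q\xi,\quad y(0)=0,
\end{aligned}\right.
\end{equation}
with constant $\alpha,b\in\R^r$, $\beta\in\R^{d\times d}$, $\gamma\in\R^d$, $A\in\R^{r\times d}$ and $Q\in\R^{d\times n}$. The output is $H(\xi):=Py(T)+p$, where $P\in\R^{m\times r}$ and $p\in\R^m$. The network has $r$ neurons and width $d+r$. We denote the set of all such $H$ by $S^{d,r}(D)\subset C(D;\R^m)$.
\end{definition}

This set increases with $d$ and $r$. By rescaling $\alpha,\beta,\gamma$, it does not depend on $T$.

\begin{theorem}[UAP for ODENet]\label{thm:ode}
The set $S^{d,r}(D)$ is dense in $C(D;\R^m)$ in each of the following cases.
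\begin{enumerate}[(i)]
\item $\sigma$ is admissible, $d\ge\max(n+1,4)$ and $r\ge m+1$.
\item $\sigma$ is saturating, $d\ge\max(n+2,4)$ and $r\ge m$.
\end{enumerate}
\end{theorem}

For example, (ii) says that every continuous $F:D\to\R$ is a uniform limit of functions
\[
\xi\mapsto p+\alpha\int_0^1\tanh(a\cdot x(t)+b)\,dt,\qquad x'=\beta x+\gamma,\quad x(0)=Q\xi\in\R^{\max(n+2,4)}.
\]

\begin{theorem}[Necessary size of ODENet]\label{thm:ode-low}
Let $n\ge2$, let $\sigma$ be any continuous function, and let $D$ have an interior point. If $S^{d,r}(D)$ is dense in $C(D;\R^m)$, then $d\ge n+1$ and $r\ge m$. If moreover $\sigma$ is convex, then $r\ge m+1$.
\end{theorem}

\subsection{Main Theorem for ResNet}

\begin{definition}[ResNet with constant parameters]
With parameters of the same sizes and a depth $L\in\N$, we consider
\begin{equation}\label{eq:res}
\left\{\begin{aligned}
x^{(l)}&=x^{(l-1)}+\beta x^{(l-1)}+\gamma, & l=1,\ldots,L,\\
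y^{(l)}&=y^{(l-1)}+\alpha\odot\bsig(Ax^{(l)}+b), & l=1,\ldots,L,\\
x^{(0)}&=Q\xi,\quad y^{(0)}=0.
\end{aligned}\right.
\end{equation}
We denote by $S^{d,r}_{\mathrm{res}}(D)$ the set of all $H(\xi):=Py^{(L)}+p$, with $L$ arbitrary.
\end{definition}

\begin{theorem}[UAP for ResNet]\label{thm:res}
The set $S^{d,r}_{\mathrm{res}}(D)$ is dense in $C(D;\R^m)$ in each of the following cases.
\begin{enumerate}[(i)]
\item $\sigma$ is admissible, $d\ge\max(n,2)$ and $r\ge m+1$.
\item $\sigma$ is saturating, $d\ge n+1$ and $r\ge m$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Necessary size of ResNet]\label{thm:res-low}
Let $\sigma$ be any continuous function, and let $D$ have an interior point. If $S^{d,r}_{\mathrm{res}}(D)$ is dense in $C(D;\R^m)$, then $d\ge n$ and $r\ge m$. If moreover $\sigma$ is convex, then $r\ge m+1$.
\end{theorem}

\begin{corollary}[Minimal width]
Let $\sigma$ be admissible and convex, such as ReLU or softplus, and let $D$ have an interior point.
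\begin{enumerate}[(i)]
\item For $n\ge3$, the ODENet \eqref{eq:ode} has the UAP if and only if $d\ge n+1$ and $r\ge m+1$.
\item For $n\ge2$, the ResNet \eqref{eq:res} has the UAP if and only if $d\ge n$ and $r\ge m+1$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:realize}
We will specify networks by the arguments of their neurons. Consider functions
\[
z_q(t)=a_q\cdot e^{tM}(Q\xi+x_*)+c_q,\qquad q=1,\ldots,r,
\]
with $M\in\R^{d\times d}$, $a_q,x_*\in\R^d$ and $c_q\in\R$. For $\beta=M$ and $\gamma=\beta x_*$, the solution of \eqref{eq:ode} is $x(t)=e^{tM}(Q\xi+x_*)-x_*$. Hence $Ax(t)+b=(z_q(t))_q$ for suitable $A$ and $b$. For $\beta=e^{hM}-I$ and $\gamma=\beta x_*$, the solution of \eqref{eq:res} is $x^{(l)}=x(lh)$. Taking $a_q^\top e^{-\theta_qhM}$ as the rows of $A$, we obtain $Ax^{(l)}+b=(z_q((l-\theta_q)h))_q$ for any given shifts $\theta_q$.
\end{remark}

\subsection{Some lemmas}

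Let $B$ be the continuous $1$-periodic function given by
\begin{equation}\label{eq:B}
B(s):=\frac12\Big(s^2-s+\frac16\Big)=\sum_{k\ne0}\frac{e^{2\pi\ii ks}}{4\pi^2k^2},\qquad 0\le s\le1.
\end{equation}
For $T=Lh$, $\theta\in[0,1)$ and $f\in C([0,T])$, we define the sampling error
\[
E_\theta[f]:=\sum_{l=1}^Lf((l-\theta)h)-\frac1h\int_0^Tf(t)\,dt.
\]
The first lemma is a form of the Euler--Maclaurin formula.

\begin{lemma}\label{lem:EM}
Let $f$ be continuous and piecewise $C^2$, and let $[f'](t)$ be the jump of $f'$ at $t$. Then
\begin{align}
E_\theta[f]={}&(\tfrac12-\theta)(f(T)-f(0))+hB(\theta)(f'(T)-f'(0))\notag\\
&-h\sum_{0<t<T}[f'](t)\,B(t/h+\theta)-h\int_0^Tf''(t)B(t/h+\theta)\,dt.\label{eq:EM}
\end{align}
\end{lemma}

\begin{proof}
Put $w(t):=hB(t/h+\theta)$. Its right derivative $w'$ equals $\theta-\frac12$ at $0$ and at $T$. On $(0,T]$ we have $dw'=h^{-1}dt-\sum_{l=1}^L\delta_{(l-\theta)h}$. Hence $E_\theta[f]=-\int_{(0,T]}f\,dw'$, and we integrate by parts twice.
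\end{proof}

For admissible $\sigma$, $a\ne0$ and $\varphi\in\R/\Z$, we put
\begin{equation}\label{eq:Phi}
\Phi(a,\varphi):=|a|\int_\R B(\varphi+s/a)\,\mu(ds)=\sum_{k\ne0}\frac{|a|\,\hat\mu(2\pi k/a)}{4\pi^2k^2}e^{2\pi\ii k\varphi}.
\end{equation}
This function is jointly continuous. In $\varphi$ it has mean zero and Lipschitz constant at most $|a|\,|\mu|(\R)$. It is the contribution of one fast passage of the argument of $\sigma$ through zero.

\begin{lemma}\label{lem:sampling}
Let $\sigma$ be admissible, $T=1$, $h=1/L$ and $\lambda>0$. Let $g\in C^2([0,1])$ satisfy $g(0),g(1)>0$ and have only simple zeros $t_j$. Suppose that $g'$ and $g''$ have no common zero. Put $a_j:=\lambda g'(t_j)$ and $z:=\lambda Lg+u$. Then, as $L\to\infty$,
\begin{align*}
E_\theta[\sigma(z)]={}&(\tfrac12-\theta)\big(\sigma(z(1))-\sigma(z(0))\big)+\lambda\sigma'(+\infty)B(\theta)\big(g'(1)-g'(0)\big)\\
&-\sum_j\Phi\Big(a_j,\;Lt_j+\theta-\frac{u(t_j)}{a_j}\Big)+o(1),
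\end{align*}
uniformly for $\theta\in[0,1)$ and $u$ in a bounded subset of $C^2([0,1])$.
\end{lemma}

\begin{proof}
It suffices to let $\theta$ and $u$ run through arbitrary sequences indexed by $L$, with $u$ bounded in $C^2$. Then $hz\to\lambda g$ in $C^2([0,1])$. Divide $[0,1]$ into finitely many intervals on each of which $|g'|$ or $|g''|$ is bounded away from zero. For large $L$, $z'$ has at most one zero in each of them. Hence the number of solutions of $z(t)=s$ is bounded independently of $s\in\R$ and of large $L$.

We apply \eqref{eq:EM} to $f=(z-s)_+$. Here $[f']=|z'|$ at the solutions of $z=s$, and $f''=z''1_{\{z>s\}}$ elsewhere. Thus the last three terms of \eqref{eq:EM} are bounded uniformly in $s$ and $L$.

Now fix $s$. The second term is $\lambda B(\theta)(g'(1)-g'(0))+o(1)$. For large $L$, the equation $z=s$ has exactly one solution near each $t_j$ and no other. By Taylor's formula, this solution is
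\[
t_j+\frac{s-u(t_j)}{a_jL}+O(L^{-2}).
\]
So the third term is $-\sum_j|a_j|B\big(Lt_j+\theta+(s-u(t_j))/a_j\big)+o(1)$. In the fourth term, $hf''\to\lambda g''1_{\{g>0\}}$ in $L^1(0,1)$. This term therefore tends to zero by \eqref{eq:B} and the Riemann--Lebesgue lemma.

For $f=z$ the same computation holds without the third term, and for constant $f$ all terms vanish. We combine these cases by \eqref{eq:rep}, using dominated convergence with respect to $|\mu|$ and the identity $\sigma'(-\infty)+\mu(\R)=\sigma'(+\infty)$.
\end{proof}

\begin{lemma}\label{lem:gate}
There exists $c\in(0,\frac12)$ such that the following holds for every $N\in\N$. Put
\[
\omega:=2\pi N,\qquad g(t):=e^t\cos\omega t-c,\qquad \Gamma(t):=\sqrt{e^{2t}-c^2}.
\]
Then $g$ satisfies the assumptions of Lemma \ref{lem:sampling} and has exactly $2N$ zeros in $[0,1]$. They satisfy
\begin{equation}\label{eq:zeros}
\frac{j-1}{2N}<t_j<\frac{j}{2N},\qquad e^{t_j}\sin\omega t_j=(-1)^{j-1}\Gamma(t_j),\qquad g'(t_j)=c+(-1)^j\omega\Gamma(t_j),
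\end{equation}
and $1,t_1,\ldots,t_{2N}$ are linearly independent over $\mathbb{Q}$.
\end{lemma}

\begin{proof}
First let $c\in(-\frac12,\frac12)$ be arbitrary. Then $g(0),g(1)>0$. The function $g'$ has the form $Ke^t\cos(\omega t+\varphi)$, so its zeros are simple. On $[\frac{j-1}{2N},\frac j{2N}]$, the function $g$ changes sign, and the two equalities in \eqref{eq:zeros} hold at every zero. In particular $g'$ has the sign $(-1)^j$ at every zero there. So the zero $t_j(c)$ is unique and simple, and it is real analytic in $c$.

Let $\chi$ be the local inverse of $s\mapsto e^s\sin\omega s$ at $0$, and put $\varepsilon_j:=(-1)^je^{-t_j(0)}$, where $t_j(0)=(2j-1)/(4N)$. Since $\cos\omega(t_j(0)+s)=(-1)^j\sin\omega s$, we have
\[
t_j(c)=t_j(0)+\chi(\varepsilon_jc)
\]
for small $c$. The function $\chi$ is not a polynomial. Otherwise $e^{\chi(s)}\sin\omega\chi(s)=s$ would hold on all of $\R$, although the left side would have infinitely many zeros.

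Suppose that $\sum_jk_jt_j(c)$ is constant in $c$. Comparing Taylor coefficients gives $\sum_jk_j\varepsilon_j^{\,l}=0$ for infinitely many $l$. As the $|\varepsilon_j|$ are distinct, all $k_j$ vanish. Hence, for each $N$ and each nonzero $(k_j)\in\Z^{2N}$, only countably many $c$ satisfy $\sum_jk_jt_j(c)\in\Z$. We choose $c\in(0,\frac12)$ outside all these sets.
\end{proof}

We fix this $c$. We also fix $\nu_1:=1$ and $\nu_3,\ldots,\nu_n>0$ such that $\nu_1,\nu_3,\ldots,\nu_n$ are linearly independent over $\mathbb{Q}$. To treat both networks at once, we define for a $1$-periodic function $f(\psi)$
\[
\langle f\rangle:=\begin{cases}f(0)&\text{in the ResNet case, where } n\ge2,\\[2pt] \int_0^1f(\psi)\,d\psi&\text{in the ODENet case, where } n\ge3.\end{cases}
\]
Omitting terms whose index exceeds $n$, we put
\[
v(t,\psi;\xi):=c\,\xi_1+e^{(1-\nu_3)t}\xi_3\cos2\pi\psi+\sum_{i=4}^ne^{(1-\nu_i)t}\xi_i .
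\]
This depends on $\xi$ only through $\hat\xi:=(\xi_1,\xi_3,\ldots,\xi_n)$.

\begin{lemma}\label{lem:dense}
Let $k\in\N$, $\zeta>0$, $t_*>0$ and $R>1$. The functions
\[
W_{k,\zeta,t}(\hat\xi):=\Big\langle\exp\Big(2\pi\ii k\psi-\ii\zeta\frac{v(t,\psi;\xi)}{\Gamma(t)}\Big)\Big\rangle,\qquad 0<t<t_*,
\]
span a dense subspace of $C([1,R]^{n-1};\mathbb{C})$.
\end{lemma}

\begin{proof}
Let a complex measure $\tau$ annihilate these functions. For $w=(w_1,w_3,\ldots,w_n)$, define the entire function
\[
U(w):=\int\Big\langle\exp\Big(2\pi\ii k\psi-\ii\Big(w_1\xi_1+w_3\xi_3\cos2\pi\psi+\sum_{i\ge4}w_i\xi_i\Big)\Big)\Big\rangle\,\tau(d\hat\xi).
\]
Put $w_1(t):=\zeta c/\Gamma(t)$ and $w_i(t):=\zeta e^{(1-\nu_i)t}/\Gamma(t)$ for $i\ge3$. The function $U(w(t))$ is real analytic on $(0,\infty)$ and vanishes on $(0,t_*)$. So it vanishes for all $t>0$.

As $t\to\infty$, each $e^{\nu_it}w_i(t)$ has a nonzero limit. Suppose that $U\not\equiv0$. Among the monomials $w^s$ occurring in its Taylor series, exactly one minimizes $s\cdot\nu$, by the independence of the $\nu_i$. Taylor's formula of sufficiently high order then shows that $e^{(s\cdot\nu)t}U(w(t))$ has a nonzero limit. This is a contradiction, so $U\equiv0$.

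Consequently, for every multi-index $s$,
\[
\big\langle e^{2\pi\ii k\psi}\cos^{s_3}2\pi\psi\big\rangle\int\hat\xi^{\,s}\,\tau(d\hat\xi)=0 .
\]
In the ResNet case the first factor is $1$, so $\tau=0$. In the ODENet case it is positive for $s_3=k,k+2,k+4,\ldots$. Thus $\xi_3^k\tau$ annihilates all polynomials in $\xi_1,\xi_3^2,\xi_4,\ldots,\xi_n$. Since $\xi_3\ge1$, the Stone--Weierstrass theorem again gives $\tau=0$. The Hahn--Banach theorem completes the proof.
\end{proof}

\subsection{Proofs}

\subsubsection{The construction}

We write $y(\xi)$ for $y(T)$ or $y^{(L)}$. The next proposition says that its components can be prescribed up to constants and one common function.

\begin{proposition}\label{prop:main}
Let $\sigma$ be admissible and $r\in\N$. Let $d=n\ge2$ in the ResNet case, and $d=n+1\ge4$ in the ODENet case. For any $F\in C(D;\R^r)$ and $\eta>0$, there exist a network, a function $G\in C(D)$ and $p\in\R^r$ such that
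\[
|y_q(\xi)+p_q-G(\xi)-F_q(\xi)|\le5\eta\qquad(\xi\in D,\ q=1,\ldots,r).
\]
If $\sigma$ is saturating, $G$ can be chosen as a multiple of $\ell\cdot\xi$, where $\ell\in\R^n$ does not depend on $D$, $F$ or $\eta$.
\end{proposition}

\begin{proof}
A translation of $\xi$ can be absorbed in the vector $x_*$ of Remark \ref{rem:realize}. By Tietze's theorem we may therefore assume $D=[1,R]^n$. Let $T=1$ and $\theta_q:=(q-1)/r$.

\medskip\noindent\textit{Step 1. The network.}
It depends on $\kappa>0$ and $N,L\in\N$, which will be chosen in this order. With $\omega$ and $g$ from Lemma \ref{lem:gate}, we put $\lambda:=\kappa/\omega$ and
\[
u(t,\psi;\xi):=e^t(\xi_1\cos\omega t-\xi_2\sin\omega t)+v(t,\psi;\xi)-c\,\xi_1,\qquad z(t,\psi):=\lambda Lg(t)+u(t,\psi;\xi).
\]
Explicitly,
\[
z(t,\psi)=\mathrm{Re}\big(e^{(1+\ii\omega)t}(\lambda L+\xi_1+\ii\xi_2)\big)+e^{(1-\nu_3)t}\xi_3\cos2\pi\psi+\sum_{i=4}^ne^{(1-\nu_i)t}\xi_i-\lambda Lc .
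\]
We define
\[
Y_q(\xi):=\begin{cases}\displaystyle\sum_{l=1}^L\sigma\big(z((l-\theta_q)/L,\,0)\big)&\text{in the ResNet case},\\[10pt]
\displaystyle L\int_0^1\sigma\big(z(t,\,Lt+\theta_q)\big)\,dt&\text{in the ODENet case}.\end{cases}
\]
The function $z(t,0)$ has the form in Remark \ref{rem:realize}, with one complex coordinate and $n-2$ real ones. For the functions $z(t,Lt+\theta_q)$, the coordinate that starts at $\xi_3$ becomes complex, with exponent $1-\nu_3+2\pi\ii L$. Hence every multiple of $(Y_q)_q$ is the vector $y$ of a network with $d=n$ or $d=n+1$, respectively.

Put $\bar Y(\xi):=\langle L\int_0^1\sigma(z(t,\psi))dt\rangle$. In the ResNet case, $Y_q-\bar Y=E_{\theta_q}[\sigma(z(\cdot,0))]$. In the ODENet case, the substitution $t=(l-\theta)/L$ on each interval $(\frac{l-1}L,\frac lL]$ gives
\[
Y_q-\bar Y=\int_0^1E_\theta\big[\sigma(z(\cdot,\theta_q-\theta))\big]\,d\theta .
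\]
We apply Lemma \ref{lem:sampling}. In the ODENet case we also substitute $\psi=\theta-\theta_q$ and use that $u$ is even in $\psi$. In both cases we obtain
\begin{equation}\label{eq:expansion}
Y_q(\xi)=\bar Y(\xi)+C_q-\sum_{j=1}^{2N}\Psi_j(Lt_j+\theta_q;\xi)+e_q(\xi),\qquad\limsup_{L\to\infty}\,\max_D|e_q|\le K_0,
\end{equation}
where $C_q$ does not depend on $\xi$, and
\[
\Psi_j(\varphi;\xi):=\Big\langle\Phi\Big(a_j,\;\varphi+\psi-\frac{u(t_j,\psi;\xi)}{a_j}\Big)\Big\rangle .
\]
Indeed, the second term in Lemma \ref{lem:sampling} does not depend on $u$. The first term differs from its value at $u=0$ by at most $\mathrm{Lip}(\sigma)\sup|u|$. Since $\sup|u|$ is bounded independently of $\omega$, \emph{the constant $K_0$ does not depend on $N$}.

By \eqref{eq:zeros},
\begin{equation}\label{eq:aj}
a_j=\kappa\big((-1)^j\Gamma(t_j)+c/\omega\big),\qquad u(t_j,\psi;\xi)=(-1)^j\Gamma(t_j)\xi_2+v(t_j,\psi;\xi).
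\end{equation}
In particular $\kappa/2\le|a_j|\le3\kappa$. So, for fixed $\kappa$, the functions $\Psi_j$ are bounded and Lipschitz continuous in $(\varphi,\xi)$, uniformly in $j$ and $N$. Put
\[
\Psi(t,\varphi;\xi):=\Big\langle\Phi\Big(\kappa\Gamma(t),\;\varphi+\psi-\frac{\xi_2}\kappa-\frac{v(t,\psi;\xi)}{\kappa\Gamma(t)}\Big)\Big\rangle .
\]
By \eqref{eq:aj} and the continuity of $\Phi$,
\begin{equation}\label{eq:even}
\max_{j\text{ even}}\ \max_{\varphi,\xi}|\Psi_j(\varphi;\xi)-\Psi(t_j,\varphi;\xi)|\to0\qquad(N\to\infty).
\end{equation}

\medskip\noindent\textit{Step 2. Choice of $\kappa$.}
We claim that there exist $\kappa>0$ and a real continuous function $\varrho$ on $[0,1]\times\R/\Z$ such that $\int_0^1\varrho(t,\varphi)d\varphi=0$ for all $t$, and
\begin{equation}\label{eq:rho}
\Big|\int_0^1\!\!\int_0^1\varrho(t,\varphi)\Psi(t,\varphi+\theta_q;\xi)\,d\varphi\,dt-F_q(\xi)\Big|<\eta\qquad\text{for all }\xi,q .
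\end{equation}
Since $\mu$ is real and nonzero, there is an open interval $Z\subset(0,\infty)$ with $\hat\mu(\zeta/\Gamma(0))\ne0$ for $\zeta\in Z$. The functions $e^{-\ii\zeta\xi_2}$ with $\zeta\in Z$ span a dense subspace of $C([1,R];\mathbb{C})$, because the Fourier transform of an annihilating measure is entire and vanishes on $Z$.

By the discrete Fourier transform in $q$, we can write $F_q=\sum_{k=0}^{r-1}e^{2\pi\ii k\theta_q}\tilde F_k$ with $\tilde F_k\in C(D;\mathbb{C})$. Hence $(F_q)_q$ is uniformly approximated by finite sums of terms
\begin{equation}\label{eq:term}
\mathrm{Re}\big(e^{2\pi\ii k\theta_q}e^{-\ii\zeta\xi_2}f(\hat\xi)\big),\qquad k\in\Z,\quad\zeta\in Z,\quad f\text{ continuous}.
\end{equation}
Fix such a sum with error less than $\eta/2$. Each term depends on $k$ only modulo $r$. Within one residue class, the numbers $2\pi k/\kappa$ have spacing $2\pi r/\kappa$. We fix $\kappa$ so large that, keeping the error below $\eta/2$, we may assume $\zeta=2\pi k/\kappa\in Z$ in every term. In particular $k\ge1$.

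For such a pair $(k,\zeta)$, formula \eqref{eq:Phi} gives
\begin{equation}\label{eq:coef}
\int_0^1e^{-2\pi\ii k\varphi}\Psi(t,\varphi+\theta_q;\xi)\,d\varphi=\frac{\kappa\Gamma(t)\hat\mu(\zeta/\Gamma(t))}{4\pi^2k^2}\,e^{2\pi\ii k\theta_q}e^{-\ii\zeta\xi_2}W_{k,\zeta,t}(\hat\xi).
\end{equation}
The first factor on the right does not vanish on some interval $[0,t_*]\subset[0,1]$. By Lemma \ref{lem:dense}, $f$ is approximated by finite linear combinations of the $W_{k,\zeta,t}$ with $0<t<t_*$. We replace the point evaluations in $t$ by narrow continuous bumps. This yields $\phi\in C([0,1];\mathbb{C})$ such that, for $\varrho=\mathrm{Re}(\phi(t)e^{-2\pi\ii k\varphi})$, the integral in \eqref{eq:rho} is as close to \eqref{eq:term} as we wish. Summing over the terms proves the claim.

\medskip\noindent\textit{Step 3. Choice of $N$.}
We use random selection, in the manner of Maurey and Barron \cite{barron}. Fix $\delta>0$ with $\delta|\varrho|\le1$. Let $\varphi_1,\ldots,\varphi_{2N}\in\R/\Z$ be independent. For odd $j$, $\varphi_j$ is uniform. For even $j$, it has density $1+\delta\varrho(t_j,\cdot)$. Put
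\[
X_q(\xi):=\frac1{\delta N}\sum_{j=1}^{2N}\Psi_j(\varphi_j+\theta_q;\xi).
\]
Each $\Psi_j$ has mean zero in $\varphi$, so
\[
\mathbb{E}X_q(\xi)=\frac1N\sum_{j\text{ even}}\int_0^1\varrho(t_j,\varphi)\Psi_j(\varphi+\theta_q;\xi)\,d\varphi .
\]
By \eqref{eq:zeros} and \eqref{eq:even}, this is a Riemann sum for the integral in \eqref{eq:rho}, up to an error that tends to zero uniformly in $\xi$. The variance of $X_q(\xi)$ is $O(1/N)$. The Lipschitz constant of $X_q$ is bounded independently of $N$ and of the phases. We apply Chebyshev's inequality on a sufficiently fine finite subset of $D$, which can be chosen independently of $N$. It follows that, for every large $N$, there are phases $\varphi_j$ with
\[
|X_q(\xi)-F_q(\xi)|<2\eta\qquad\text{for all }\xi,q .
\]
We fix such $N$ and $\varphi_j$, with $K_0/(\delta N)<\eta$.

\medskip\noindent\textit{Step 4. Choice of $L$.}
By Lemma \ref{lem:gate} and Kronecker's theorem, there is a sequence $L\to\infty$ along which $Lt_j\to\varphi_j$ in $\R/\Z$ for all $j$. We take the network with $y_q=-Y_q/(\delta N)$, and put $G:=-\bar Y/(\delta N)$ and $p_q:=C_q/(\delta N)$. By \eqref{eq:expansion}, for all large $L$ in this sequence,
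\[
|y_q(\xi)+p_q-G(\xi)-F_q(\xi)|\le4\eta .
\]

\medskip\noindent\textit{Step 5. Saturating activation functions.}
For fixed $N$, we have $|g(t)|\ge|t-t_j|/K$ on $I_j:=[\frac{j-1}{2N},\frac j{2N}]$. After the substitution $t=t_j+s/L$, the integrand below is therefore bounded by $K/(1+s^2)$. Dominated convergence gives
\[
L\int_{I_j}\big(\sigma(\lambda Lg+u)-\sigma(\lambda Lg)\big)dt\to\int_\R\big(\sigma(a_js+u(t_j,\psi;\xi))-\sigma(a_js)\big)ds=\frac{u(t_j,\psi;\xi)}{|a_j|}\int_\R\sigma'
\]
as $L\to\infty$, uniformly in $\psi$ and $\xi$. Hence, up to an additive constant, $G$ converges uniformly to
\[
-\frac1\delta\Big(\int_\R\sigma'\Big)\frac1N\sum_{j=1}^{2N}\frac{\langle u(t_j,\psi;\xi)\rangle}{|a_j|}.
\]
By \eqref{eq:aj}, the coefficient of $\xi_2$ in the $j$-th summand is $(-1)^j/\kappa+O(1/N)$. These coefficients cancel on average. Therefore, as $N\to\infty$,
\[
\frac1N\sum_{j=1}^{2N}\frac{\langle u(t_j,\psi;\xi)\rangle}{|a_j|}\to\frac2\kappa\,\ell\cdot\xi,\qquad\text{where}\quad\ell\cdot\xi:=\int_0^1\frac{\langle v(t,\psi;\xi)\rangle}{\Gamma(t)}\,dt .
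\]
We take $N$ in Step 3, and then $L$ in Step 4, large enough. Then $G$ is within $\eta$ of a constant plus a multiple of $\ell\cdot\xi$. The constant is absorbed in $p$.
\end{proof}

\subsubsection{Proof of Theorems \ref{thm:ode} and \ref{thm:res}}

\begin{proof}
Let $F\in C(D;\R^m)$. Put $n_0:=3$ for the ODENet and $n_0:=2$ for the ResNet.

(i) Appending zeros to $\xi$, we may assume $n\ge n_0$. We apply Proposition \ref{prop:main} with $r=m+1$ to $(F_1,\ldots,F_m,0)$, and put
\[
H_q:=(y_q+p_q)-(y_{m+1}+p_{m+1}),\qquad q=1,\ldots,m .
\]
The function $G$ cancels, so $|H_q-F_q|\le10\eta$ on $D$.

(ii) Put $n':=\max(n+1,n_0)$, and let $\ell\in\R^{n'}$ be the vector of Proposition \ref{prop:main} in dimension $n'$. Choose an injective linear map $J:\R^n\to\R^{n'}$ whose range is orthogonal to $\ell$. We apply the proposition with $r=m$ to $F\circ J^{-1}$ on $J(D)$. There $G=0$, so $H(\xi):=y(J\xi)+p$ satisfies $|H_q-F_q|\le5\eta$. The map $J$ is absorbed in $Q$.
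\end{proof}

\begin{remark}
Only the four numbers $\kappa,\delta,N,L$ and the output bias $p$ depend on $F$ and $\eta$.
\end{remark}

\subsubsection{Proof of Theorems \ref{thm:ode-low} and \ref{thm:res-low}}

\begin{proof}
\textit{The bound on $d$.} Suppose that $d<n$, or that the network is an ODENet with $d=n\ge2$. We claim that the first component of every output satisfies an equation
\begin{equation}\label{eq:pde}
\partial_{e_1}\cdots\partial_{e_{2r}}(V\cdot\nabla H_1)=0
\end{equation}
in the sense of distributions, with unit vectors $e_1,\ldots,e_{2r}$ and an affine vector field $V\not\equiv0$.

If $Q$ is not injective, we take a constant $V\in\ker Q\setminus\{0\}$. Otherwise the network is an ODENet and $Q$ is invertible. We write
\[
H_1(\xi)=p_1+\int_0^Tf(x(t;\xi))\,dt,
\]
where $f$ is a linear combination of the $r$ components of $\bsig(Ax+b)$. Put $V(\xi):=Q^{-1}(\beta Q\xi+\gamma)$. Moving $\xi$ along the flow of $V$ for a time $s$ shifts the interval of integration to $[s,T+s]$. Hence
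\[
V\cdot\nabla H_1=f(x(T;\xi))-f(Q\xi).
\]
This holds classically for $\sigma\in C^1$. For continuous $\sigma$ it holds in distributions, by locally uniform approximation. The right side is a linear combination of $2r$ functions of the form $\sigma(w\cdot\xi+w_0)$. Since $n\ge2$, each of them is annihilated by some directional derivative. This proves \eqref{eq:pde} if $V\not\equiv0$. If $V\equiv0$, then $H_1=p_1+Tf(Q\xi)$, and \eqref{eq:pde} holds with any nonzero constant field in place of $V$.

Now let $F_1$ be smooth, with compact support in the interior of $D$, and with strict local maxima at $n+1$ affinely independent points. Suppose that $F_1$ is a uniform limit of functions $H_1$. We normalize the coefficient vector of $V$ to length one, and pass to a subsequence along which $V$ and the $e_i$ converge. Then $F_1$ also satisfies an equation \eqref{eq:pde} with $V\not\equiv0$. Directional derivatives are injective on compactly supported functions, so $V\cdot\nabla F_1=0$. Thus $F_1$ is constant along the flow of $V$, and $V$ vanishes at each strict local maximum. As $V$ is affine, $V\equiv0$. This is a contradiction.

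\textit{The bound on $r$.} Suppose that $r<m$, or that $r=m$ and $\sigma$ is convex. We claim that for every output $H$ there is a unit vector $e$ such that $e\cdot H$ is convex. Write $H=\tilde PY+p$, where $\tilde P:=P\,\mathrm{diag}(\alpha)$, and each $Y_q$ is a sum or an integral of functions $\sigma(w\cdot\xi+w_0)$. If $\mathrm{rank}\,\tilde P<m$, we choose $e$ with $\tilde P^\top e=0$. Otherwise $r=m$ and all $Y_q$ are convex, and we choose $e$ such that $\tilde P^\top e$ has positive entries.

Let a segment in $D$ be parametrized by $s\in[0,1]$, and let $F\in C(D;\R^m)$ satisfy $F_k=\sin2\pi ks$ on it for $k=1,\ldots,m$. If $F$ were a uniform limit of outputs, then $e\cdot F$ would be convex on the segment for some unit vector $e$. A convex function with zero end values and zero mean vanishes identically. This forces $e=0$, a contradiction.
\end{proof}

\section{The depth required for a given accuracy}\label{sec3}

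In this section, $\sigma$ is the ReLU function, $m=1$, and $D$ is the closed unit ball of $\R^n$. Let $\mathcal F$ be the set of functions on $D$ that are bounded by $1$ and have Lipschitz constant at most $1$. For fixed $d$ and $r$, let $L(\eta)$ be the least $L$ such that every $F\in\mathcal F$ is uniformly within $\eta$ of a ResNet \eqref{eq:res} of depth at most $L$.

\begin{theorem}\label{thm:depth}
Let $d\ge2n+3$ and $r\ge2$. There exists $K=K(n,d,r)$ such that, for all small $\eta>0$,
\[
K^{-1}\eta^{-n}\le\log L(\eta)\le K\eta^{-n}\log(1/\eta).
\]
\end{theorem}

With nonlinear feedback, depth $O(\eta^{-n})$ suffices \cite{zlz}. So feedback is not needed for the UAP, but it saves an exponential.

\subsection{Proof of the upper bound}

We use a result of Yang and Zhou \cite[Corollary 2.4]{yz}. Every $F\in\mathcal F$ is uniformly within $\eta/2$ of a sum of at most $K\eta^{-n}$ terms $c_j\sigma(w_j\cdot\xi+b_j)$, where the $(w_j,b_j)$ are unit vectors and $\sum_j|c_j|\le K\eta^{-(n+1)/2}$. We have $2\sigma(s)=|s|+s$, and $w\cdot\xi=|w\cdot\xi+1|-1$ on $D$ if $|w|\le1$. After renaming the weights, the sum can therefore be written as
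\begin{equation}\label{eq:shallow}
\mathrm{const}+C\sum_{j=1}^N\varepsilon_j|w_j\cdot\xi+b_j|,\qquad\varepsilon_j=\pm1,\quad|w_j|\le1,\quad|b_j|\le1,
\end{equation}
with $N\le K\eta^{-n}$ even and $1\le C\le K\eta^{-(n+1)/2}$. We reproduce \eqref{eq:shallow} by a quantitative version of the construction above. Below, $\Lambda$ is large, and the implied constants depend only on $n$.

\medskip\noindent\textit{Step 1. The crossing times.}
Put $g(t):=-\cos\pi t+\Lambda^{-t-1}$ on $[0,N]$. Its first three derivatives are $O(1)$, and $g(0),g(N)<-\frac12$. It changes sign on $[j-1,j]$. Any zero $t_j=j-\frac12+\delta_j$ there satisfies $(-1)^j\sin\pi\delta_j=\Lambda^{-t_j-1}$. This gives first $|\delta_j|\le1/\Lambda$, and then
\begin{equation}\label{eq:lacunary}
\tfrac14\Lambda^{-j-1/2}\le|\delta_j|\le\tfrac12\Lambda^{-j-1/2},\qquad g'(t_j)=(-1)^{j-1}\pi+O(1/\Lambda).
\end{equation}
In particular, the zero in $[j-1,j]$ is unique.

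We claim that, for any $\varphi\in\R^N$ and $k_0\ge0$, there is an even integer $k\in[k_0,k_0+\Lambda^{N+1}]$ with
\begin{equation}\label{eq:digits}
kt_j=\varphi_j+O(1/\Lambda)\pmod 1,\qquad j=1,\ldots,N .
\end{equation}
For $j=N,N-1,\ldots,1$ in turn, choose $s_j\in[0,1/|\delta_j|)$ with $(k_0+\sum_{i\ge j}s_i)\delta_j=\varphi_j$ modulo $1$. Let $k$ be $k_0+\sum_is_i$, rounded up to an even integer. By \eqref{eq:lacunary}, $k$ lies in the stated range. Since $k$ is even, $kt_j=k\delta_j$ modulo $1$. The error in \eqref{eq:digits} is at most $\sum_{i<j}|\delta_j/\delta_i|+2|\delta_j|=O(1/\Lambda)$.

\medskip\noindent\textit{Step 2. The network.}
By \eqref{eq:digits}, we can choose $k_1,\ldots,k_n\in[0,\Lambda^{N+1}]$ such that
\[
u(t):=\sum_{i=1}^n\xi_i\cos2\pi k_it\qquad\text{satisfies}\qquad u(t_j)=w_j\cdot\xi+O(1/\Lambda)
\]
for all $j$ and $\xi\in D$. We also choose an even integer $k\in[\Lambda^{4N+4},2\Lambda^{4N+4}]$ with
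\[
kt_j=\frac{(-1)^jb_j}8+\frac{1-\varepsilon_j}4+O(1/\Lambda)\pmod1 .
\]
Put $h:=1/k$, $L:=kN$, $z:=(8k/\pi)g+u$, and
\[
Y(\xi):=\sum_{l=1}^L\sigma(z(lh))-\sum_{l=1}^L\sigma\big(z((l-\tfrac12)h)\big)=E_0[\sigma(z)]-E_{1/2}[\sigma(z)].
\]
The function $z$ is generated by $n+1$ planar rotations and one real exponential. By Remark \ref{rem:realize}, $Y$ is the output of a ResNet with $d=2n+3$ and $r=2$.

\medskip\noindent\textit{Step 3. The error.}
We apply Lemma \ref{lem:EM} with $T=N$. The boundary terms vanish because $z<0$ near $0$ and $N$. The function $u$ and its first three derivatives are $O(\Lambda^{3N+3})=O(k/\Lambda)$. Hence $z$ has exactly one zero $\tilde t_j=t_j+O(h)$ in each $[j-1,j]$, and $h|z'(\tilde t_j)|=8+O(1/\Lambda)$. By Taylor's formula,
\[
k\tilde t_j=kt_j+\frac{(-1)^ju(t_j)}8+O(1/\Lambda)=\frac{(-1)^j(w_j\cdot\xi+b_j)}8+\frac{1-\varepsilon_j}4+O(1/\Lambda)\pmod1 .
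\]
Moreover, $hz''$ and $hz'''$ are $O(1)$, and $B$ has a bounded primitive. One integration by parts on each interval where $z>0$ shows that the integral term in \eqref{eq:EM} is $O(Nh)$.

Finally, $B(s)-B(s+\frac12)=\frac18-\frac12\mathrm{dist}(s,\Z)$. Since $|w_j\cdot\xi+b_j|\le2$, we obtain
\[
Y(\xi)=-N+4\sum_{j=1}^N\mathrm{dist}(k\tilde t_j,\Z)+O(N/\Lambda)=\mathrm{const}+\frac12\sum_{j=1}^N\varepsilon_j|w_j\cdot\xi+b_j|+O(N/\Lambda).
\]
We take $\Lambda:=KCN/\eta$ with $K$ large. Then $2CY$ plus a constant is within $\eta/2$ of \eqref{eq:shallow}, and $\log L=O(N\log\Lambda)=O(\eta^{-n}\log(1/\eta))$. \qed

\subsection{Proof of the lower bound}

We count sign patterns, following \cite{gj,yar17}. By Warren's theorem \cite{warren}, in the form given in \cite{gj}, $s\ge W$ real polynomials of degree at most $\Delta$ in $W$ variables take at most $(8e\Delta s/W)^W$ sign patterns in $\{-1,0,1\}^s$.

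Let $W=W(n,d,r)$ be the number of real parameters of the ResNet, and put $L:=L(\eta)$. Choose $M\ge\eta^{-n}/K$ points of $D$ at mutual distance at least $4\eta$. For small $\eta$ we have $M\ge W$. Every assignment of values $\pm2\eta$ to these points extends to a function in $\mathcal F$. So the networks of depth at most $L$ take all $2^M$ sign patterns on them.

Fix a depth $L'\le L$. At the $M$ points, the arguments of the neurons are $MrL'$ polynomials of degree at most $L+2$ in the parameters. Once their signs are fixed, the $M$ outputs are polynomials of degree at most $L+4$. Summing over $L'$, we get
\[
2^M\le L\,(KML^2)^W(KML)^W .
\]
For small $\eta$, this implies $\log L\ge M/K$. \qed

\section{Conclusion}\label{sec4}

We showed that the $(\alpha,\beta,\gamma)$-type networks of \cite{akm}, with biases and linear input and output layers, keep the UAP when their parameters do not depend on the depth. A constant linear system observed by $m+1$ neurons is enough, and $m$ neurons are enough for saturating activation functions. For convex admissible activation functions, the minimal width is $n+m+2$ for the ODENet ($n\ge3$) and $n+m+1$ for the ResNet ($n\ge2$). The difference arises because a time integral along a flow satisfies a differential equation in the initial value.

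These results concern representation. The networks we construct use large and finely tuned parameters, and we make no claim that a gradient method finds them. Our class of activation functions is also smaller than the non-polynomial class of \cite{akm,leshno}, and we do not know whether every continuous non-polynomial function gives the UAP at some fixed width. For $\tanh$, our bounds determine the minimal width only up to one. The exact values for the ODENet with $n\le2$ and the ResNet with $n=1$ also remain open.

\end{document}
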